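# On the Value of Old Reports in Fading Channels with Periodic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a Markov fading channel whose gain is reported to the transmitter every $T$ symbols is achieved by a power control that uses only the latest report. It is shown that the older reports can nevertheless improve the error exponent. The power constraint is in expectation, and the fading is assumed to be hypercontractive and non-degenerate, as Gauss–Markov Rayleigh fading is. The reliability function at a small gap $\delta$ below capacity is determined, up to a factor $1+o(1)$, for every memory of the power control. The variance of the information density splits into a part hidden between the reports and a part revealed by them. A memory much shorter than $1/\delta$ symbols removes neither part, a much longer one removes the second, and the transition is given by an explicit formula. For Gauss–Markov Rayleigh fading with coherence time $\tau\to\infty$ and $T=o(\tau)$, the old reports multiply the exponent near capacity by a factor of order at least $\min(\tau,\tau^2/T^2)$.

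## I. Introduction

The capacity of fading channels with channel state information (CSI) at the receiver is known under several models of the CSI at the transmitter. Perfect CSI is treated in [2], imperfect CSI in [3], and delayed CSI in [4]. Periodic feedback is introduced by Ansari Sadrabadi, Maddah-Ali and Khandani in [1]. Their converse for the Gaussian channel starts from a power allocation that depends on all the reports received so far, and shows by concavity that the latest one suffices. The older reports are therefore worthless for capacity.

Less is known about the error probability. Error exponents of adaptive coding are studied in [5]. The dispersion is found in [6] for stationary fading without CSI at the transmitter, and in [7] for discrete channels with the state known at both ends. For block fading with CSI at both ends, bounds on the second-order rate and on the moderate deviation constant are given in [8], [9]. Under an expected power constraint, the second-order rate is found in [10] for unfaded and quasi-static channels. Power control that depends on past fading appears in [11] for an outage criterion, and in [12] for a queueing delay criterion. To our knowledge, the reliability near capacity of ergodic fading with causal CSI and expected power has not been determined, even for $T=1$, and neither has its dependence on the memory of the power control.

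In this paper, we ask what the reports discarded in [1] are worth, and how many of them should be kept. Let the power control use the latest report and the $m$ preceding ones. Let the rate be $C-\delta$, where $C$ is the capacity. Under assumptions (A1) and (A2) below, if $\delta\to0$ and $\delta mT\to\mu$, the optimal error exponent is asymptotic to

$$
\delta^2\max_{\nu\ge0}\left[\nu-\frac{\nu^2}{2}\left(\sigma_{\rm h}^2+\frac{\sigma_{\rm r}^2}{1+\kappa\mu\nu}\right)\right].
$$

Here $\sigma_{\rm h}^2$ is the hidden variance, $\sigma_{\rm r}^2$ is the revealed variance, and $\kappa$ is an explicit constant. The optimal power control raises the water level after a run of poor reports and lowers it after a run of good ones.

Section II gives the model and defines the constants. Section III proves the main theorem. Section IV evaluates it for slow Rayleigh fading, and Section V concludes.

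Logarithms are natural, $a_i^j$ stands for $(a_i,\dots,a_j)$, and $\|\cdot\|_q$ is the $L^q$ norm under the true law $\mathbb P$.

## II. Fading Channel with Periodic Feedback

After the receiver removes the phase of the fading, the channel is

$$Y_n=\sqrt{U_n}\,X_n+Z_n,$$

where the $Z_n$ are i.i.d. $\mathcal{CN}(0,1)$. The gains $U_n>0$ form a stationary Markov chain with finite mean. They are independent of the noise and the message, and known to the receiver.

A block of $N=MT$ symbols consists of $M$ frames. The subscript $it$ refers to position $t\in\{0,\dots,T-1\}$ of frame $i$. The report $V_i=U_{i0}$ reaches the transmitter without delay. We write $U_t,V,V'$ for $U_{1t},V_1,V_2$, and put $Kf(v)=\mathbb E[f(V')\mid V=v]$.

Let $g_t(v,p)=\mathbb E[\log(1+pU_t)\mid V=v]$, and let $p_t(v)$ maximize $g_t(v,p)-\lambda p$ over $p\ge0$. The multiplier $\lambda>0$ is chosen so that $\frac1T\sum_t\mathbb Ep_t(V)$ equals the available power $\mathcal P>0$. Put

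$$G_i=\sum_t\log\bigl(1+p_t(V_i)U_{it}\bigr),\qquad G=G_1 .$$

The capacity found in [1] is $C=\mathbb EG/T$. We make two assumptions.

**(A1)** For all $1<q_1<q_2<\infty$ there is a $k$ such that $\|K^kf\|_{q_2}\le\|f\|_{q_1}$ for all $f$.

**(A2)** $\mathbb P(\mathbb E[U_t\mid V]=\lambda)=0$ for every $t$.

Both hold for the Gauss–Markov Rayleigh model of [1] with correlation coefficient $0<\alpha<1$. Indeed, Nelson's theorem [13] gives (A1) once $\alpha^{2kT}\le(q_1-1)/(q_2-1)$, and $\mathbb E[U_t\mid V]=1+\alpha^{2t}(V-1)$ has a density.

### Encoding and Decoding

The message $W$ is uniform on a set of at least $e^{NR}$ elements, and $X_{it}=\varphi_{it}(W,V_1^i)$. The decoder sees all gains and outputs. A code has *power memory* $m$ if there are budgets $\rho_{it}$ such that

$$
\mathbb E\bigl[|X_{it}|^2\,\big|\,V_1^i\bigr]\le\rho_{it}(V_{i-m}^i),\qquad \sum_{i,t}\mathbb E\rho_{it}\le N\mathcal P, \tag{1}
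$$

where reports from before the start of the block are omitted. The conditional expectation in (1) is the power allocation that appears in the converse of [1]. For $m=\infty$, (1) is just the expected power constraint. Only the power allocation is restricted, and individual codewords may depend on all past reports.

Let $\underline E_m(R)$ and $\overline E_m(R)$ be the lower and upper limits, as $M\to\infty$, of $-\frac1N\log P_e$. Here $P_e$ is the infimum of the average error probability over codes with rate $R$ and power memory $m$.

The three constants are

$$
\sigma_{\rm h}^2=\frac1T\,\mathbb E\operatorname{Var}(G\mid V,V')+\frac1T\sum_t\left(1-\mathbb E\left[\mathbb E\Bigl[\frac1{1+p_t(V)U_t}\Bigm|V,V'\Bigr]^2\right]\right),
$$

$$
\sigma_{\rm r}^2=\lim_{M\to\infty}\frac1{MT}\operatorname{Var}\sum_{i=1}^M\mathbb E[G_i\mid V_i,V_{i+1}],
$$

$$
\kappa=\frac1T\sum_t\mathbb E\kappa_t(V),\qquad
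\kappa_t(v)=\frac{\lambda^2\,\mathbf 1\{p_t(v)>0\}}{\mathbb E\bigl[U_t^2/(1+p_t(v)U_t)^2\mid V=v\bigr]} .
$$

Both $\sigma_{\rm h}^2$ and $\kappa$ are positive. The limit defining $\sigma_{\rm r}^2$ exists by (5) below.

## III. Reliability Near Capacity

**Theorem 1.** *Assume (A1) and (A2). Let $\delta\downarrow0$, and let $m=m(\delta)\in\{0,1,\dots,\infty\}$ satisfy $\delta mT\to\mu\in[0,\infty]$. Then $\underline E_m(C-\delta)/\delta^2$ and $\overline E_m(C-\delta)/\delta^2$ both converge to*

$$
\mathcal E(\mu)=\max_{\nu\ge0}\left[\nu-\frac{\nu^2}{2}\left(\sigma_{\rm h}^2+\frac{\sigma_{\rm r}^2}{1+\kappa\mu\nu}\right)\right], \tag{2}
$$

*where the last fraction is zero for $\mu=\infty$. In particular,*

$$\mathcal E(0)=\frac1{2(\sigma_{\rm h}^2+\sigma_{\rm r}^2)},\qquad \mathcal E(\infty)=\frac1{2\sigma_{\rm h}^2}.$$

If $\sigma_{\rm r}^2>0$, then $\mathcal E$ is strictly increasing. The full benefit of the old reports is then obtained if and only if $\delta mT\to\infty$.

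We first prove three lemmas. For $w>0$, let $p_t(v,w)$ maximize $wg_t(v,p)-\lambda p$, and put $\gamma_t(v,w)=g_t(v,p_t(v,w))$. Thus $w$ multiplies the water level.

**Lemma 1.** *For almost every $v$, the functions $p_t(v,\cdot)$ and $\gamma_t(v,\cdot)$ are continuous and piecewise smooth, with*

$$0\le\partial_wp_t\le1/\lambda,\qquad 0\le\partial_w\gamma_t\le1/w.$$

*At $w=1$ they are differentiable, and $\lambda\partial_wp_t=\partial_w\gamma_t=\kappa_t(v)$. Moreover,*

$$
\max_{p\ge0}[wg_t(v,p)-\lambda p]=w\gamma_t(v,1)-\lambda p_t(v)+(w-1)^2r_t(v,w), \tag{3}
$$

*and, for $w\ge1/2$,*

$$
\gamma_t(v,w)-\lambda p_t(v,w)=\gamma_t(v,1)-\lambda p_t(v)-(w-1)^2\tilde r_t(v,w), \tag{4}
$$

*where $r_t$ and $\tilde r_t$ lie in $[0,1]$ and tend to $\kappa_t(v)/2$ as $w\to1$.*

*Proof.* The maximizer is zero for $w\le\lambda/\mathbb E[U_t\mid V=v]$. Above this point it solves $\partial_pg_t=\lambda/w$, and Jensen's inequality gives $a:=-\partial_p^2g_t\ge\lambda^2/w^2$. Implicit differentiation gives

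$$\partial_wp_t=\frac{\lambda}{w^2a},\qquad \partial_w\gamma_t=\frac{\lambda^2}{w^3a}.$$

By (A2), the break point is not $w=1$. The left sides of (3) and (4) have derivatives $\gamma_t$ and $(1-w)\partial_w\gamma_t$. Integrate these from $1$, using $w\log w-w+1\le(w-1)^2$ for (3). ∎

**Lemma 2.**

*(a) The norm of $K^j$ on centered $L^2$ functions decays geometrically.*

*(b) For each $q>1$ there is a $k$ with the following property. If $H_1,H_2,\dots$ are nonnegative functions of successive stretches of the chain, separated by at least $k$ frames, then $\mathbb E\prod_jH_j\le\prod_j\|H_j\|_q$.*

*(c) Let $\phi_i$ be a fixed bounded function of $V_{i+1}$ and the gains in frame $i$. For each $\epsilon>0$, the probability that $|\frac1M\sum_i\phi_i-\mathbb E\phi_1|>\epsilon$ decays exponentially in $M$.*

*Proof.* For (a), apply (A1) with $(q_1,q_2)=(2,5)$ to $1+\epsilon f$, with $f$ bounded and centered. Comparing the terms in $\epsilon^2$ gives $\|K^kf\|_2\le\frac12\|f\|_2$.

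For (b), choose $q_1>1$ and $q_2<\infty$ with $1/q_1=1/q+1/q_2$. Let $f_j$ be the conditional mean of $H_jH_{j+1}\cdots$ given the report that starts stretch $j$. The Markov property, Hölder's inequality and (A1) give $\|f_j\|_{q_1}\le\|H_j\|_q\|f_{j+1}\|_{q_1}$. Now iterate.

For (c), split the sum into residue classes modulo $k+1$. On each class, use Chernoff's bound, part (b) with $q=2$, and Hoeffding's lemma. ∎

Put $\bar g(v)=\mathbb E[G\mid V=v]-TC$ and $u=\sum_{j\ge0}K^j\bar g\in L^2$, so that $\bar g=u-Ku$. We use Gordin's martingale decomposition [14],

$$
G_i-TC=d_i+\xi_i+u(V_i)-u(V_{i+1}),\qquad d_i=G_i-\mathbb E[G_i\mid V_i,V_{i+1}]. \tag{5}
$$

This defines $\xi_i=\xi(V_i,V_{i+1})$, with $\mathbb E[\xi\mid V]=0$ and $\mathbb E\xi^2=T\sigma_{\rm r}^2$.

Fix a bounded function $\chi(V,V')$ with $\mathbb E[\chi\mid V]=0$. By truncating and recentering $\xi$, such a function can be taken arbitrarily close to $\xi$ in $L^2$. Fix also $x\ge0$, and put

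$$
s=x\delta,\qquad \sigma_\chi^2=\frac{\mathbb E\chi^2}T,\qquad \chi_j=\chi(V_j,V_{j+1}),\qquad A_i=\sum_{j=i-m}^{i-1}\chi_j .
$$

**Lemma 3.** *Let $\delta mT\to\mu\in(0,\infty)$. Then $\mathbb EA_i^4=O(m^2)$, and for bounded $\phi$,*

$$
\mathbb E[\phi(V_i)A_i]=O(1),\qquad \frac1m\mathbb E[\phi(V_i)A_i^2]\to\mathbb E\phi(V)\,\mathbb E\chi^2 . \tag{6}
$$

*If $w>0$ is random and $w=1-sA_i+o(\sqrt\delta)$ in $L^2$, then*

$$
\frac1T\sum_t\mathbb E\bigl[(w-1)^2r_t(V_i,w)\bigr]=\tfrac12\kappa\mu x^2\sigma_\chi^2\,\delta+o(\delta). \tag{7}
$$

*The same holds for $\tilde r_t$ if $w\ge1/2$.*

*Proof.* The fourth moment bound follows from Azuma's inequality, and the first part of (6) from Lemma 2(a). For the second part, delete the last $k$ terms of $A_i$. This changes $A_i^2/m$ by $o(1)$ in $L^1$. The new $A_i^2/m$ is bounded in $L^2$, so by Lemma 2(a) its covariance with $\phi(V_i)$ is geometrically small in $k$.

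In (7), $(w-1)^2/\delta$ is uniformly integrable, while $r_t(V_i,w)-\kappa_t(V_i)/2$ is bounded and tends to zero in probability. We may thus replace the integrand by $s^2A_i^2\kappa_t(V_i)/2$ and apply (6). The same argument applies to $\tilde r_t$. ∎

The exponents are nondecreasing in $m$, and $\mathcal E$ is continuous on $[0,\infty]$. It is therefore enough to treat $0<\mu<\infty$, together with $m=0$ for achievability and $m=\infty$ for the converse. The limit $M\to\infty$ is always taken before $\delta\to0$.

### A. Achievability

Let $0<\mu<\infty$, fix $\nu>0$, and put $\theta=\nu\delta$. The transmitter is silent for $m$ preliminary frames, in which it collects reports. A main phase of $M$ frames follows, and then a short final phase.

**Power control.** Let $w_i$ be $\bar w-sA_i$, clipped to $[1/2,2]$, where $\bar w$ is a constant. For $\bar w=1+O(\sqrt\delta)$, the fourth moment bound shows that clipping changes $w_i$ by $o(\sqrt\delta)$ in $L^2$. Lemma 1 and (6) then give

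$$\frac1T\sum_t\mathbb Ep_t(V_i,w_i)=\mathcal P+\frac\kappa\lambda(\bar w-1)+o(\sqrt\delta).$$

By continuity, we can choose $\bar w=1+o(\sqrt\delta)$ so that the left side equals $\mathcal P/(1+\delta^2)$.

Put $Q_{it}=p_t(V_i,w_i)U_{it}$ and $\tilde G_i=\sum_t\log(1+Q_{it})$. By (4) and (7),

$$
\mathbb E\tilde G_i/T=C-\tfrac12\kappa\mu x^2\sigma_\chi^2\,\delta+o(\delta). \tag{8}
$$

Each message is given i.i.d. $\mathcal{CN}(0,1)$ symbols $S_{it}$, and the transmitter sends $\sqrt{p_t(V_i,w_i)}\,S_{it}$. The information density of frame $i$ is

$$
\imath_i=\sum_t\left[\log(1+Q_{it})+\frac{|Y_{it}|^2}{1+Q_{it}}-|Y_{it}-\sqrt{U_{it}}X_{it}|^2\right]. \tag{9}
$$

Let $b_{it}=Q_{it}/(1+Q_{it})$, and let $\bar b_{it}$ be its conditional mean given all reports. Then $\imath_i=\tilde G_i+\zeta_i+\sum_t\Xi_{it}$, where

$$\zeta_i=\sum_t\bar b_{it}(|S_{it}|^2-1)$$

and, with subscripts omitted,

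$$
\Xi=(b-\bar b)(|S|^2-1)+2\sqrt{b(1-b)}\operatorname{Re}(SZ^*)-b(|Z|^2-1). \tag{10}
$$

Given the gains, the $\Xi_{it}$ are independent, centered and uniformly subexponential. Their variances are $n_{it}=(b_{it}-\bar b_{it})^2+1-(1-b_{it})^2\le2$. Since $\mathbb En_{it}=1-\mathbb E(1-\bar b_{it})^2$,

$$
\mathbb Ed_1^2+\sum_t\mathbb En_{it}\to T\sigma_{\rm h}^2 . \tag{11}
$$

With $F_i=\tilde G_i-\frac\theta2\sum_tn_{it}$, averaging over $S$ and $Z$ gives

$$
\mathbb Ee^{-\theta\sum_i(\imath_i-\zeta_i)}\le e^{O(\theta^3)N}\,\mathbb Ee^{-\theta\sum_iF_i}. \tag{12}
$$

**Cancellation of the revealed fluctuations.** Let $\ell$ be a fixed multiple of $m$, and put $\Theta_\ell=\sum_{i=1}^\ell(F_i-\mathbb EF_i)$. We claim that

$$
\Theta_\ell=\sum_{i=1}^\ell(d_i+\xi_i)-T\kappa s\sum_{i=1}^\ell A_i+o(\sqrt m)\quad\text{in }L^2. \tag{13}
$$

The terms $\theta n_{it}$ contribute $O(1)$. Given $V=v$, the derivative $\partial_w\log(1+p_t(v,w)U_t)$ has second moment $a(\partial_wp_t)^2\le1/w^2$. At $w=1$, the sum of these derivatives over frame $i$ is

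$$D_i=\frac1\lambda\sum_t\frac{\kappa_t(V_i)U_{it}}{1+p_t(V_i)U_{it}},\qquad \mathbb ED_i=T\kappa,\quad \mathbb E[D_i^2\mid V_i]\le T^2 .$$

Given $V_i$, the gains of frame $i$ are independent of $w_i$. Hence the conditional second moment of $\tilde G_i-G_i-D_i(w_i-1)$ is $(w_i-1)^2$ times a bounded function of $(V_i,w_i)$ that vanishes as $w_i\to1$. Uniform integrability gives

$$\tilde G_i=G_i-sD_iA_i+o(\sqrt\delta)\quad\text{in }L^2.$$

The $\ell$ error terms add up to $o(\sqrt m)$.

It remains to replace $D_i$ by its mean. Divide the indices into groups of $k$. Within a group, $A_i$ differs from its first value by $O(k)$. Conditioning on the first report of the group and using (6), we get

$$
\Bigl\|\sum_{\text{group}}(D_i-T\kappa)A_i\Bigr\|_2\le k\sqrt m\left(\|\chi\|_2\Bigl\|\frac1k\sum_{i=1}^k(D_i-T\kappa)\Bigr\|_2+o(1)\right).
$$

The last norm tends to zero as $k\to\infty$ by the mean ergodic theorem. Since $s\ell=O(1)$, this and (5) prove (13).

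The main term of (13) is a martingale sum. Since $T\kappa sm\to\kappa\mu x$, all but at most $2m$ of its increments equal $d_j+\xi_j-(\kappa\mu x+o(1))\chi_j$. Thus, for small $\delta$,

$$
\mathbb E\Theta_\ell^2\le\ell\,\Sigma+c_0m,\qquad \Sigma=\mathbb Ed_1^2+\mathbb E(\xi-\kappa\mu x\chi)^2,
$$

where $c_0$ does not depend on $\ell/m$. Also, $\Theta_\ell^2/m$ is uniformly integrable. To see this, split $d_j+\xi_j$ into a bounded martingale difference, to which Azuma's inequality applies, and one of arbitrarily small $L^2$ norm.

Because $F_i\ge-T\theta$, the variable $-\theta\Theta_\ell$ is bounded above uniformly in $\delta$. It also tends to zero in probability. The inequality $e^z\le1+z+\frac12z^2\max(1,e^z)$ now gives, for each fixed $c>0$,

$$
\log\mathbb Ee^{-c\theta\Theta_\ell}\le\tfrac12c^2\theta^2(\ell\,\Sigma+c_0m)+o(\delta). \tag{14}
$$

**The exponent.** Cut the main phase into alternating blocks of $Lm$ and $2m$ frames, with $L\ge2$. Leftover frames cost a bounded factor in (12). Blocks of the same kind depend on stretches of the chain at least $m$ frames apart.

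Separate the two kinds by Hölder's inequality with conjugate exponents $q,q'$. Apply Lemma 2(b), with exponent $q$, to each kind. Then

$$
\limsup_{M\to\infty}\frac1M\log\mathbb Ee^{-\theta\Theta_M}\le\frac1{(L+2)m}\left[\frac{\log\mathbb Ee^{-q^2\theta\Theta_{Lm}}}{q^2}+\frac{\log\mathbb Ee^{-qq'\theta\Theta_{2m}}}{qq'}\right].
$$

Use (14), and let $\delta\to0$, $L\to\infty$ and $q\downarrow1$, in this order. The left side is seen to be at most $\frac12\theta^2\Sigma+o(\delta^2)$.

Combine this with (8), (11), (12) and Chernoff's bound. The event $\sum_i(\imath_i-\zeta_i)\le N(C-\delta+o(\delta))$ then has exponent at least

$$
\delta^2\left[\nu-\frac\nu2\kappa\mu x^2\sigma_\chi^2-\frac{\nu^2}2\Bigl(\sigma_{\rm h}^2+\frac1T\mathbb E(\xi-\kappa\mu x\chi)^2\Bigr)\right]-o(\delta^2). \tag{15}
$$

Take $x=\nu/(1+\kappa\mu\nu)$ and let $\chi\to\xi$. The bracket in (15) tends to the bracket in (2). If instead $x=0$, then $w_i$ is constant, the power control has memory zero, and the bracket is that of $\mathcal E(0)$.

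**The code.** It remains to dispose of $\sum_i\zeta_i$, which the transmitter knows once $V_{M+1}$ arrives. We use a rare high-power retransmission, a device familiar from Gaussian channels with output feedback [15].

Take $\lceil e^{NR'}\rceil$ messages, where $R'=C-\delta+2C\delta^{3/2}$, and a final phase of $M'=\lceil\delta^{3/2}M\rceil$ frames. For large $M$, the overall rate exceeds $C-\delta$, even after padding with a bounded number of silent frames.

Call a message *flagged* if its codeword has $\sum_i\zeta_i<-N\delta^{3/2}$. Given the reports, messages are flagged independently. By Chebyshev's inequality, each is flagged with probability at most $1/(N\delta^3)$.

Choose $v_0>0$ with $\mathbb P(V\ge v_0)>3/4$. By Lemma 2(c), the final phase contains $n=\lfloor M'/2\rfloor$ reports of size at least $v_0$, except with probability $e^{-cM'}$, where $c>0$ does not depend on $\delta$. In the first $n$ such report slots, the transmitter attenuates its signal so that the gain is exactly $v_0$.

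Take a maximal $N^{5/8}$-separated subset of $[-N^{1/4},N^{1/4}]^n$ that contains the origin. A volume comparison shows that it has at least $(c_\delta N^{1/8})^n$ points, with $c_\delta>0$. Each message can therefore be given its own nonzero point. A flagged message sends its point, and every other message sends zero. Nearest-point decoding fails with superexponentially small probability.

If the decoded point is nonzero, it determines the decoder's output. Otherwise the decoder looks for the unique message with $\sum_i\imath_i>N(R'+\delta^{3/2})$. For a wrong message, $\mathbb Ee^{\sum_i\imath_i}=1$. Hence some wrong message passes with probability at most $e^{-N\delta^{3/2}}$. An unflagged correct message fails only on the event bounded in (15).

Finally, set the budgets to $(1+\delta^2)p_t(V_i,w_i)$ in the main phase and to $\mathcal P$ in the final phase. They satisfy the second condition in (1). The encoder stays silent in any slot where the first condition would fail, which it can check from the codebook and the reports so far.

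For large $N$, this happens only if the average of some $|S_{it}|^2$ over the messages exceeds $1+\delta^2$, or the flagged fraction exceeds $N^{-3/4}$. By Chebyshev's inequality, these events have probability at most $N^{O(1)}e^{-NR'}$.

All error events other than the one in (15) thus have exponents much larger than $\delta^2$. Some fixed codebook performs at least as well as the average. ∎

### B. Converse

The proof changes the channel law, in the manner of Haroutunian [16]. It also uses the principle of [17] that the output of a good code is close to the capacity-achieving output.

Let $0<\mu<\infty$. The case $m=\infty$ is covered by taking $x=0$ and reading $\mu x^2$ as zero. Fix $y\ge0$ and $\eta>0$. Suppose that, along a sequence $\delta\to0$, there are arbitrarily long codes of rate $C-\delta$ and power memory $m$ with

$$
P_e\le\exp\left[-N\delta^2\left(\tfrac12x^2\sigma_\chi^2+\tfrac12y^2\sigma_{\rm h}^2+\eta\right)\right]. \tag{16}
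$$

We show that this implies

$$
\frac xT\,\mathbb E[\chi\xi]-\tfrac12\kappa\mu x^2\sigma_\chi^2+y\sigma_{\rm h}^2\le1 . \tag{17}
$$

We may give $V_{M+1}$ to the decoder.

**Changing the law of the reports.** Define $\mathbb P'$ by $d\mathbb P'/d\mathbb P=\prod_{i=1}^M(1-s\chi_i)$. Let $f_i$ be the likelihood ratio of $V_i$ under $\mathbb P'$ and $\mathbb P$. Then $f_1=1$ and

$$f_{i+1}(V_{i+1})=\mathbb E[f_i(V_i)(1-s\chi_i)\mid V_{i+1}].$$

Thus $f_{i+1}-1$ is the adjoint of $K$ applied to $f_i-1$, plus a centered term of norm at most $s\|\chi\|_\infty\|f_i\|_2$. By Lemma 2(a), $\sup_i\|f_i-1\|_2=O(\delta)$.

Let $\Lambda_i$ be the likelihood ratio of the window $V_{i-m}^i$. It equals $1$ if $x=0$. For $i>m$,

$$
\Lambda_i=f_{i-m}(V_{i-m})\prod_{j=i-m}^{i-1}(1-s\chi_j)=1-sA_i+O(\delta)\quad\text{in }L^2, \tag{18}
$$

uniformly in $i$. Indeed, given $V_{i-m}$, every partial product has mean $1$ and second moment at most $(1+s^2\|\chi\|_\infty^2)^m=1+O(\delta)$. The full product minus $1-sA_i$ is therefore a sum of $m$ orthogonal terms, each with second moment $O(\delta^3)$.

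Put $\hat g_t(v,p)=\mathbb E[(1-s\chi)\log(1+pU_t)\mid V=v]$, and let $\hat p_{it}$ maximize $\Lambda_i\hat g_t(V_i,p)-\lambda p$. From now on, $\imath_i$ denotes (9) with $Q_{it}=\hat p_{it}U_{it}$ and with the inputs of the given code. Then

$$
\mathbb E'[\imath_i\mid W,V_1^i]=\sum_t\Bigl[\hat g_t(V_i,\hat p_{it})+\partial_p\hat g_t(V_i,\hat p_{it})\bigl(|X_{it}|^2-\hat p_{it}\bigr)\Bigr].
$$

The derivative is at most $\lambda/\Lambda_i$, with equality if $\hat p_{it}>0$. Average over $W$ and apply (1). The resulting bound depends only on the window, so

$$
\mathbb E'\imath_i\le\sum_t\mathbb E\bigl[\Lambda_i\hat g_t(V_i,\hat p_{it})-\lambda\hat p_{it}+\lambda\rho_{it}\bigr]. \tag{19}
$$

This is the only use of the restriction on memory.

The ratio $\partial_p\hat g_t/\partial_pg_t$ is within $s\|\chi\|_\infty$ of $1$. Hence $\hat p_{it}=p_t(V_i,w)$ for some $w$ with $|w/\Lambda_i-1|\le s\|\chi\|_\infty$. Lemma 1, (18) and the inequality $\Lambda|\log\Lambda|\le|\Lambda-1|+(\Lambda-1)^2$ give

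$$
\mathbb E'|\hat p_{it}-p_t(V_i)|\to0,\qquad
\mathbb E\left[\Lambda_i\left|\log\frac{1+\hat p_{it}U_{it}}{1+p_t(V_i)U_{it}}\right|\right]\to0, \tag{20}
$$

uniformly in $i$. The difference between $\hat g_t$ and $g_t$ therefore contributes $-s\mathbb E[\chi G]+o(\delta)$ to (19). Bounding the rest by (3) and (7), we obtain

$$
\mathbb E'\imath_i\le TC+\mathbb E'\bar g(V_i)-s\mathbb E[\chi G]+\tfrac T2\kappa\mu x^2\sigma_\chi^2\delta+\lambda\sum_t(\mathbb E\rho_{it}-\mathcal P)+o(\delta).
$$

When $x>0$, the first $m$ frames satisfy this with $O(1)$ in place of $o(\delta)$, which is negligible as $M\to\infty$. Since $\bar g=u-Ku$ and $\|f_i-1\|_2=O(\delta)$,

$$\mathbb E'\bar g(V_i)=\mathbb E'u(V_i)-\mathbb E'u(V_{i+1})-s\mathbb E[\chi u(V')]+O(\delta^2).$$

By (5), $\mathbb E[\chi(G+u(V'))]=\mathbb E[\chi\xi]$. Summing over $i$ and using (1) gives

$$
\frac1N\mathbb E'\sum_i\imath_i\le C-\delta\left(\frac xT\mathbb E[\chi\xi]-\tfrac12\kappa\mu x^2\sigma_\chi^2\right)+o(\delta). \tag{21}
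$$

**Changing the law between the reports.** Let $\mathcal G=\sigma(W,V_1^{M+1})$. Given $\mathcal G$, the frames are independent and have the same law under $\mathbb P$ and $\mathbb P'$.

Fix $B>0$. Clip $\imath_i-\mathbb E[\imath_i\mid\mathcal G]$ to $[-B,B]$, subtract the conditional mean of the result, and call the difference $\psi_i$. Put $\beta_i=\mathbb E[\psi_i^2\mid\mathcal G]\le B^2$. Both the clipping map and the identity minus that map are nondecreasing, so

$$\mathbb E[\psi_i\imath_i\mid\mathcal G]\ge\beta_i. \tag{22}$$

Let $J\le M$ be the largest index with $\sum_{i\le J}\beta_i\le N\sigma_{\rm h}^2$, and define

$$\frac{d\mathbb P''}{d\mathbb P'}=\prod_{i\le J}(1-y\delta\psi_i).$$

This does not change the law of $(W,V_1^{M+1})$.

The terms of $\log(d\mathbb P''/d\mathbb P)$ are bounded. Under $\mathbb P''$, the term $\log(1-s\chi_i)$ has conditional mean $\frac12s^2\mathbb E[\chi_i^2\mid V_i]+O(\delta^3)$ given $V_1^i$. For $i\le J$, the term $\log(1-y\delta\psi_i)$ has conditional mean $\frac12y^2\delta^2\beta_i+O(\delta^3)$ given $\mathcal G$.

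Since $d\mathbb P'/d\mathbb P\le e^{O(\delta)M}$, Lemma 2(c) remains valid under $\mathbb P'$ for small $\delta$. Azuma's inequality now shows that, with $\mathbb P''$-probability tending to one as $M\to\infty$,

$$\log\frac{d\mathbb P''}{d\mathbb P}\le N\delta^2\left(\tfrac12x^2\sigma_\chi^2+\tfrac12y^2\sigma_{\rm h}^2+\tfrac12\eta\right).$$

By (16), the error probability under $\mathbb P''$ tends to zero. The same argument applies to $\mathbb P'$.

Let $\mathbb P^\circ$ be the following law of the gains and outputs. The gains are distributed as under $\mathbb P'$, and given them the $Y_{it}$ are independent $\mathcal{CN}(0,1+\hat p_{it}U_{it})$. Then $\sum_i\imath_i=\log(d\mathbb P'_{UY|W}/d\mathbb P^\circ)$, so

$$\mathbb E'\sum_i\imath_i=I'(W;U,Y)+D(\mathbb P'_{UY}\|\mathbb P^\circ),$$

where $I'$ is mutual information under $\mathbb P'$. Fano's inequality and (21) give

$$D(\mathbb P'_{UY}\|\mathbb P^\circ)=O(\delta)N. \tag{23}$$

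Under $\mathbb P''$, the mutual information is at most

$$\mathbb E''\log\frac{d\mathbb P''_{UY|W}}{d\mathbb P^\circ}=\mathbb E''\sum_i\imath_i+O(\delta^2)N.$$

Fano's inequality and (22) therefore give

$$
C-\delta\le\frac1N\mathbb E'\sum_i\imath_i-\frac{y\delta}N\,\mathbb E'\sum_{i\le J}\beta_i+o(\delta). \tag{24}
$$

**The inputs are empirically Gaussian.** In this step, convergence is in $\mathbb P'$-probability, as $M\to\infty$ and then $\delta\to0$. Let $\mathbf X_i\in\mathbb C^T$ be the input in frame $i$. Let $\mathbf X^\circ$ have entries $\sqrt{p_t(V)}S_t$, with $S_t$ i.i.d. $\mathcal{CN}(0,1)$ and independent of the gains. Put $e_\omega(\mathbf x)=\exp(\mathrm j\operatorname{Re}\sum_t\omega_t^*x_t)$. We claim that, for every bounded $\phi$ and every $\omega\in\mathbb C^T$,

$$
\frac1M\sum_i\phi(V_i,V_{i+1})e_\omega(\mathbf X_i)\to\mathbb E[\phi(V,V')e_\omega(\mathbf X^\circ)]. \tag{25}
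$$

Put $\phi_i=\phi(V_i,V_{i+1})\mathbf 1\{\min_tU_{it}\ge\epsilon\}$, and consider the bounded statistics

$$H_i=\phi_i\;e_\omega\bigl((Y_{it}/\sqrt{U_{it}})_t\bigr)\exp\sum_t\frac{|\omega_t|^2}{4U_{it}} .$$

Under $\mathbb P'$, given $W$ and the gains, they are independent with means $\phi_ie_\omega(\mathbf X_i)$. Under $\mathbb P^\circ$, given the gains, they are independent with means $\phi_i\exp(-\sum_t\hat p_{it}|\omega_t|^2/4)$. In each case, Hoeffding's inequality makes a fixed deviation of their average exponentially unlikely, at a rate independent of $\delta$.

For any event $\mathcal A$ of the gains and outputs, data processing gives

$$\mathbb P'(\mathcal A)\le\frac{D(\mathbb P'_{UY}\|\mathbb P^\circ)+\log2}{\log(1/\mathbb P^\circ(\mathcal A))}.$$

By (23), a fixed deviation from the second set of means has $\mathbb P'$-probability $O(\delta)$. The averages of the two sets of means are thus asymptotically equal. Apply (20) and Lemma 2(c), and let $\epsilon\to0$. This proves (25).

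Write $\beta_i=\beta(V_i,V_{i+1},\mathbf X_i,\hat{\mathbf p}_i)$, where $\hat{\mathbf p}_i=(\hat p_{it})_t$. The function $\beta$ does not depend on $\delta$, is bounded by $B^2$, and is continuous in its last two arguments. By (25) and Lévy's truncation inequality, all but a small fraction of the pairs $(\mathbf X_i,\hat{\mathbf p}_i)$ lie in a fixed cube, with high probability.

The space of continuous functions on this cube is separable. Hence, outside a set of pairs $(v,v')$ of small probability, $\beta(v,v',\cdot,\cdot)$ is uniformly close on the cube to one of finitely many trigonometric polynomials bounded by $B^2$. Applying (20) and (25) to these polynomials gives

$$\frac1M\sum_i\beta_i\to\mathbb E\,\beta\bigl(V,V',\mathbf X^\circ,(p_t(V))_t\bigr).$$

For the input $\mathbf X^\circ$, the centered information density is $d_1+\sum_t\Xi_{1t}$, with $\Xi$ as in (10) and $w_1=1$. By the computation in (11), the last expectation tends to $T\sigma_{\rm h}^2$ as $B\to\infty$. Also,

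$$\sum_{i\le J}\beta_i\ge\min\Bigl(\sum_{i\le M}\beta_i,\;N\sigma_{\rm h}^2-B^2\Bigr).$$

Substitute this and (21) into (24), and divide by $\delta$. Letting $\delta\to0$ and then $B\to\infty$ yields (17).

**Choice of the parameters.** Let $\nu>0$ attain the maximum in (2), and put $x=\nu/(1+\kappa\mu\nu)$. The stationarity condition is

$$\sigma_{\rm r}^2\bigl(x-\tfrac12\kappa\mu x^2\bigr)+\nu\sigma_{\rm h}^2=1 .$$

Substituting it into (2) gives $\mathcal E(\mu)=\frac12(x^2\sigma_{\rm r}^2+\nu^2\sigma_{\rm h}^2)$.

For any $y>\nu$ and any $\chi$ close enough to $\xi$, (17) is false. Hence (16) is impossible for every $\eta>0$. Letting $\chi\to\xi$, $y\downarrow\nu$ and $\eta\downarrow0$ gives $\limsup\overline E_m(C-\delta)/\delta^2\le\mathcal E(\mu)$. ∎

*Remark:* One may also require the whole encoder to have finite memory, so that $X_{it}=\varphi_{it}(W,V_{i-m}^i)$. Under the expected power constraint such codes satisfy (1), so the converse applies. If the final phase is omitted and $\bar b$ is replaced by $0$, the achievability proof produces an encoder of this kind, with a single Gaussian codebook as in [1]. It attains (2) with $\sigma_{\rm h}^2$ increased by at most $1$. The exact constant for this smaller class is not determined here.

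## IV. Performance Evaluation

We now take the Rayleigh model of [1]. Here $U_n=|h_n|^2$, where $h_n$ is a unit-variance complex Gauss–Markov process with correlation coefficient $\alpha=e^{-1/\tau}$. Let $U$ be a unit exponential variable, and define $\lambda_0$ by $\mathbb E(1/\lambda_0-1/U)^+=\mathcal P$.

**Theorem 2.** *Fix $\mathcal P$, and let $\tau\to\infty$ with $T/\tau\to0$. Then $C$ tends to the perfect-CSI capacity $\mathbb E\log^+(U/\lambda_0)$, and*

$$\sigma_{\rm r}^2\ge(e^{-2\lambda_0}-o(1))\,\tau,$$

$$
\sigma_{\rm h}^2=(1+o(1))\left(\mathbb E\Bigl(1-\frac{\lambda_0^2}{U^2}\Bigr)^{+}+\frac{T^2-1}{3\tau}\,\mathbb E\frac{\bigl((1-\lambda_0/U)^+\bigr)^2}{U}\right). \tag{26}
$$

*Proof.* Uniformly in $t<T$, we have $\partial_pg_t(v,p)\to v/(1+pv)$. Hence $\lambda\to\lambda_0$, and $p_t(v)\to(1/\lambda_0-1/v)^+$ boundedly and uniformly in $t$. This gives the limit of $C$. It also shows that the second part of $\sigma_{\rm h}^2$ tends to the first term of (26).

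Put $r=\alpha^{2T}$ and $\Omega=V'-1-r(V-1)$. The chain is reversible, so

$$\mathbb E[\Omega\mid V]=0,\qquad \mathbb E[\Omega\mid V']=(1-r^2)(V'-1),\qquad \mathbb E\Omega^2=1-r^2 .$$

Given $V$, both $\mathbb E[\Omega\mid V,U_t]$ and $\log(1+p_t(V)U_t)$ are nondecreasing in $U_t$. Hence $\mathbb E[G\Omega]\ge0$. Since $v-1$ is an eigenfunction of $K$ with eigenvalue $r$,

$$\mathbb E[\xi\Omega]\ge\mathbb E[u(V')\Omega]=(1+r)\,\mathbb E[\bar g(V)V].$$

Moreover, $\mathbb E[\bar g(V)V]/T\to\operatorname{Cov}(\log^+(U/\lambda_0),U)=e^{-\lambda_0}$. The bound on $\sigma_{\rm r}^2$ follows from the Cauchy–Schwarz inequality and $(1+r)/(1-r)=\coth(T/\tau)\ge\tau/T$.

It remains to evaluate $\mathbb E\operatorname{Var}(G\mid V,V')$, which is zero for $T=1$. For $T\ge2$, rotate the phase so that $h_t=\alpha^t\sqrt V+\varepsilon_t$ for $0\le t\le T$. The $\varepsilon_t$ are jointly Gaussian and independent of $V$. In $L^2$, we have $\operatorname{Re}\varepsilon_t=\Gamma_t+o(\sqrt{T/\tau})$, where $\Gamma_t$ is the random walk with the same real innovations and step variance $1/\tau$.

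For bounded $p$, the function $h\mapsto\log(1+p|h|^2)$ has bounded first and second derivatives. Taylor's formula gives, in $L^2$,

$$G=(\text{a function of }V)+\frac{2(1-\lambda_0/V)^+}{\sqrt V}\sum_{t<T}\Gamma_t+o\bigl(T^{3/2}\tau^{-1/2}\bigr).$$

Write $\sum_{t<T}\Gamma_t=\frac{T-1}2\Gamma_T+\Delta$. Then $\Delta$ is independent of $\Gamma_T$ and has variance $T(T^2-1)/(12\tau)$.

Since $\Gamma_T=\sqrt{V'}-\alpha^T\sqrt V+o(\sqrt{T/\tau})$ in $L^2$, the first part is a function of $(V,V')$ up to a negligible error. The correlation of $\Delta$ with $\varepsilon_T$ tends to zero, and $V'$ is a function of $(V,\varepsilon_T)$. Hence $\mathbb E[\Delta\mid V,V']$ is negligible as well. The variance of $\Delta$ gives the second term of (26). ∎

In this regime, the old reports multiply the exponent near capacity by

$$\frac{\mathcal E(\infty)}{\mathcal E(0)}=1+\frac{\sigma_{\rm r}^2}{\sigma_{\rm h}^2}\ge c\,\min\Bigl(\tau,\frac{\tau^2}{T^2}\Bigr),$$

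where $c>0$ depends only on $\mathcal P$.

Theorem 2 also gives a second scale for the feedback period. Any $T=o(\tau)$ recovers the perfect-CSI capacity. The perfect-CSI value of $\mathcal E(\infty)$ is recovered, within this regime, if and only if $T=o(\sqrt\tau)$.

## V. Conclusion

For Markov fading that satisfies (A1) and (A2), we have found the reliability near capacity with periodic feedback and expected power, as a function of the memory of the power control. Old reports do not raise the capacity, but they can cancel the part of the information variance that the reports reveal. The memory needed scales as the inverse of the gap to capacity. In slow Gauss–Markov Rayleigh fading the resulting gain is unbounded, and the fading hidden between reports becomes significant when the period reaches the square root of the coherence time.
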